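\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,mathpazo,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\hG}{\hat\Gamma}

\begin{document}

\title{On thermalization in interacting random fermions\\
{\large An exact $H$-theorem and the weak-noise limit at arbitrary coupling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add to the random free fermion model a Sachdev--Ye--Kitaev two-body interaction of arbitrary nonzero strength, together with a weak noise of rate $\delta$ in the hopping matrix and in the couplings. The evolution is unitary in each realization, and no temperature is imposed. In the limit $N\to\infty$, taken first, we derive the Kadanoff--Baym equations for all times. For $\delta>0$ we prove an exact $H$-theorem for them: the entropy gained since the initial time is a sum of nonnegative terms, with no gradient expansion or Markov approximation. We then let $\delta\to0$. For every initial occupation profile with filling in $(0,1)$ and every $\tau>0$, the energy-resolved two-time correlation functions approach the set of thermal solutions of the interacting Schwinger--Dyson equations, at all but a vanishing fraction of the times in $[0,\tau/\delta]$. Over this period the noise changes the energy density only by $O(\tau)$, and without the interaction it does not thermalize the system. Neither weak coupling, high temperature nor closeness to equilibrium is assumed. Thermalization at $\delta=0$ is not proved.
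\end{abstract}

\section{Introduction}
\label{sec:intro}

Interacting fermions are expected to forget their initial state, apart from its energy and particle number, and to settle at a temperature that they determine themselves. At weak coupling the usual explanation is the $H$-theorem of the quantum Boltzmann equation. At stronger coupling one needs the two-time Kadanoff--Baym (KB) equations \cite{KB}, which remember the whole past. For these, $H$-theorems have been obtained within gradient expansions \cite{IKV,Kita,NO}, which presuppose a slowly varying state.

Mag\'an's random free fermions \cite{Magan} have a Gaussian Orthogonal Ensemble (GOE) hopping matrix. Guo and Huang \cite{GH} recently traced each aspect of thermalization in this model to its statistical origin. To a state of filling $f$ and energy density $e$ they assign a temperature and a chemical potential through
\begin{equation}
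f=\int\rho(E)\,n_F(E)\,dE,\qquad e=\int\rho(E)\,E\,n_F(E)\,dE,
\label{eq:match}
\end{equation}
where $\rho$ is the level density and $n_F$ the Fermi function. The free dynamics cannot produce $n_F$, however, because it conserves the occupation of every eigenmode. The first direction proposed in \cite{GH} is to deform the model by interactions and to go beyond first order in the deformation. We ask here whether such a deformation generates the Fermi function dynamically, whatever its strength.

The natural interaction is that of Sachdev, Ye and Kitaev (SYK) \cite{SYK}. Thermalization after SYK quenches has been studied numerically and in the large-$q$ limit \cite{EKSS,BJS,LL}. Rigorous results on thermalization include free or almost free chains \cite{ST,Shiraishi}, a small SYK perturbation of the number operator \cite{HH}, and typical states at high temperature \cite{PC}. For weakly interacting lattice fermions, equilibrium time correlations are controlled for short kinetic times \cite{MNST}. The SYK model is also known to mix rapidly at high temperature under a Gibbs sampler, which has the temperature built in \cite{CZZ}. None of these results treats a strongly interacting system that finds its own temperature from far out of equilibrium.

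We treat this situation in the presence of a weak noise of rate $\delta$, with $N\to\infty$ taken first. There are two main statements.

\emph{Main result I: an exact $H$-theorem.} For $\delta>0$, and initial occupations bounded away from $0$ and $1$, the occupation entropy gained under the full KB equations is a sum of two nonnegative terms (Theorem~\ref{thm:H}). The interaction term is given by a positive semidefinite two-time kernel. Its positivity comes from causality together with the symmetry among the four legs of the vertex.

\emph{Main result II: thermalization at every coupling in the weak-noise limit.} Fix any nonzero coupling, any filling in $(0,1)$ and any $\tau>0$. As $\delta\to0$, the energy-resolved correlation functions approach the set of thermal solutions at most times in $[0,\tau/\delta]$, uniformly in the initial occupation profile (Theorem~\ref{thm:main}). This covers all Slater eigenstates of the free model at that filling. The particle number is conserved and the energy density changes by $O(\tau)$. At small coupling and small $\tau$ the resulting temperature is the one given by \eqref{eq:match} (Corollary~\ref{cor:match}).

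The use of a vanishing noise follows Olla, Varadhan and Yau \cite{OVY}, and the conclusion agrees with the expectation that weakly open systems follow slowly varying Gibbs ensembles \cite{LLR}. Our noise is too weak to do the thermalizing: without interaction it moves each occupation number by at most $\tau$ during the whole period. It is nevertheless needed in the proof.

Several ideas are borrowed. The large-$N$ argument adapts the uniqueness proof for the Vlasov hierarchy \cite{Spohn}. The entropy identity is modelled on the time reversal of diffusions \cite{Follmer}. The positivity proof uses the resolvent representation of the Kubo--Mori metric \cite{Petz}.

Section~\ref{sec:model} introduces the model and its large-$N$ dynamics. Section~\ref{sec:H} proves the $H$-theorem, Sec.~\ref{sec:therm} proves thermalization, and Sec.~\ref{sec:conclusion} concludes. The appendices derive the large-$N$ limit and the conservation laws.

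\section{Interacting random fermions}
\label{sec:model}

\subsection{The model}
In the eigenbasis of the hopping matrix the free Hamiltonian is $H_0=\sum_{a=1}^NE_ad_a^\dagger d_a$. We assume only that $|E_a|\le E_*$ and that the empirical distribution of the $E_a$ converges weakly to a continuous density $\rho$. For the GOE scaled to a bandwidth of order one this holds almost surely, with $\rho$ the semicircle, and we condition on the hopping matrix.

The interacting Hamiltonian is
\begin{equation}
H(t)=H_0+\varepsilon\sum_{a<b,\;p<q}J_{ab,pq}(t)\,d_a^\dagger d_b^\dagger d_qd_p .
\end{equation}
Here $J(t)$ is a stationary Ornstein--Uhlenbeck process of matrices from the Gaussian Unitary Ensemble (GUE), indexed by pairs, with
\[
\mathbb E\bigl[J_{ab,pq}(t)\overline{J_{ab,pq}(s)}\bigr]=2N^{-3}e^{-\delta|t-s|}.
\]
Let $B(t)$ be an independent $N\times N$ GUE Brownian motion with $\mathbb E|B_{ab}(t)|^2=t/N$. The evolution solves the Stratonovich equation
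\begin{equation}
i\,dU=\Bigl(H(t)\,dt+\sqrt\delta\sum_{a,b}d_a^\dagger d_b\circ dB_{ab}\Bigr)U,\qquad U(0)=1,
\end{equation}
and $d_a(t)=U(t)^\dagger d_aU(t)$. It is unitary and conserves particle number. At $\delta=0$ it is the isolated model with a static SYK interaction.

The initial state $\langle\cdot\rangle$ is independent of $J$ and $B$. We assume that it has a \emph{profile}, that is, a measurable function $n(E)\in[0,1]$ such that for every real continuous $\psi$
\begin{equation}
\Bigl\langle\Bigl(\frac1N\sum_a\psi(E_a)d_a^\dagger d_a-\int\rho\,\psi\,n\,dE\Bigr)^2\Bigr\rangle\longrightarrow0 .
\label{eq:profile}
\end{equation}
Every sequence of Slater eigenstates of $H_0$ has a profile along a subsequence. The filling is $f=\int\rho\,n\,dE$. The index $1$ refers to particles and $0$ to holes, so that $n_1=n$, $n_0=1-n$, $f_1=f$ and $f_0=1-f$.

\subsection{The Kadanoff--Baym equations}
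The unknowns are kernels $G_{E,i}(t,s)$ with $t,s\ge0$ and $i=0,1$. Put $G_i^\psi=\int\rho\,\psi\,G_{E,i}\,dE$, and write $G_i$ when $\psi=1$. The self-energies are defined by pointwise products,
\begin{equation}
S_1=G_1^2\,\overline{G_0},\qquad S_0=G_0^2\,\overline{G_1},\qquad
\Sigma_i=\varepsilon^2e^{-\delta|t-s|}S_i,\qquad\Gamma=\Sigma_0+\Sigma_1 .
\label{eq:Sigma}
\end{equation}
The retarded kernel $R_E(t,s)$ vanishes for $t<s$ and solves
\begin{equation}
\partial_tR_E(t,s)=-\bigl(iE+\tfrac\delta2\bigr)R_E(t,s)-\int_s^t\Gamma(t,u)R_E(u,s)\,du,\qquad R_E(s,s)=1 .
\label{eq:R}
\end{equation}
We identify kernels with integral operators and write $g^*\phi=\int\bar g\phi$. With $\mathsf r_E=R_E(\cdot,0)$, the system is closed by
\begin{equation}
G_{E,i}=n_i(E)\,\mathsf r_E\mathsf r_E^*+R_E(\Sigma_i+\delta f_i)R_E^* .
\label{eq:G}
\end{equation}

\begin{theorem}[Large-$N$ dynamics]
\label{thm:KB}
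For every $\varepsilon\in\mathbb R$, $\delta\ge0$ and profile $n$, equations \eqref{eq:Sigma}--\eqref{eq:G} have a unique global solution in continuous positive semidefinite kernels. For continuous $\psi$ and all $t,s\ge0$, as $N\to\infty$,
\begin{align*}
\frac1N\sum_a\psi(E_a)\langle d_a^\dagger(s)d_a(t)\rangle&\to G_1^\psi(t,s),&
\frac1N\sum_a\psi(E_a)\langle d_a(t)d_a^\dagger(s)\rangle&\to G_0^\psi(t,s)
\end{align*}
in probability over $J$ and $B$.
\end{theorem}

The proof is in Appendix~\ref{app:N}.

\subsection{Hilbert-space representation}
For the moment let $\Sigma_0,\Sigma_1$ be arbitrary continuous positive semidefinite kernels, and define $R_E$ and $G_{E,i}$ by \eqref{eq:R} and \eqref{eq:G}. Inner products $(\cdot,\cdot)$ are linear in the first argument. Choose vectors $\xi_t=\xi_t^0\oplus\xi_t^1$ in a Hilbert space $\mathcal H$ with $(\xi^i_t,\xi^i_s)=\Sigma_i(t,s)$. In $\mathbb C^2\oplus\mathcal H\oplus(L^2\otimes\mathbb C^2)$ set
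\begin{equation}
x_E(t)=\mathsf r_E(t)\bigl(\sqrt{n_0},\sqrt{n_1}\bigr)\;\oplus\int_0^tR_E(t,u)\xi_u\,du\;\oplus\sqrt\delta\,R_E(t,\cdot)\bigl(\sqrt{f_0},\sqrt{f_1}\bigr).
\label{eq:x}
\end{equation}
Then $G_{E,i}(t,s)=(P_ix_E(t),x_E(s))$, where $P_i$ projects on the components with index $i$. Write $A_E=G_{E,0}+G_{E,1}$ and $A=G_0+G_1$.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(i)] $A_E(t,s)=R_E(t,s)$ for $t\ge s$.
\item[(ii)] The map $\mathcal U_E(t)(c\oplus y)=c\,x_E(t)+y-\int_0^t(y,\xi_u)x_E(u)\,du$ is an isometry on $\mathbb C\oplus\mathcal H$.
\item[(iii)] $A\le2\pi\|\rho\|_\infty$ as an operator on $L^2$.
\item[(iv)] $|A(t,s)|<1$ for $t\ne s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\phi\in H^1[0,T]$ let $D\phi=\dot\phi+(iE+\frac\delta2)\phi+\int_0^t\Gamma(t,u)\phi(u)\,du$, and put $\hG=\Gamma+\delta$. Integration by parts gives
\begin{equation}
2\Re\phi^*D\phi=|\phi(T)|^2-|\phi(0)|^2+\phi^*\hG\phi .
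\label{eq:parts}
\end{equation}
The function $\phi=R_E^*g$ satisfies $(\hG-D)\phi=g$, $\phi(T)=0$ and $\phi(0)=\mathsf r_E^*g$. So \eqref{eq:parts} says that $R_E+R_E^*=\mathsf r_E\mathsf r_E^*+R_E\hG R_E^*$, which is (i). Statement (ii) follows by expanding the squared norm, using (i) and $(x_E(t),y)=\int_0^tR_E(t,u)(\xi_u,y)\,du$.

The kernel $R_E$ is entire in $E$. For $\Im E<0$ the computation above gives $R_E+R_E^*\ge2|\Im E|R_ER_E^*$, and hence $\|R_E\|\le1/|\Im E|$. As $\kappa\to\infty$, \eqref{eq:R} shows that $\kappa R_{-i\kappa}\to1$ strongly and that $R_{-i\kappa}(t,s)\to0$ for $t>s$. The nonnegative harmonic function $\Re g^*R_Eg$ dominates the Poisson integral of its boundary values. Evaluating it at $-i\kappa$ and letting $\kappa\to\infty$ gives $\int_{\mathbb R}g^*A_Eg\,dE\le2\pi\|g\|_2^2$. This standard spectral averaging bound implies (iii).

Finally, $|R_E(t,s)|\le1$ for real $E$ by (i). If $|A(t,s)|=1$ with $t>s$, then $R_E(t,s)$ is a unimodular constant on the support of $\rho$, and hence for all complex $E$. This contradicts $R_{-i\kappa}(t,s)\to0$.
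\end{proof}

A family $(G_i^\psi)$ of this kind, or a locally uniform limit of such families, defines a Hilbert space $\K$. It is spanned by vectors $\psi v_t$ and carries operators $F_0,F_1\ge0$ with $F_0+F_1=1$, determined by
\begin{equation}
(F_i\,\psi v_t,\varphi v_s)=G_i^{\psi\bar\varphi}(t,s).
\end{equation}
The $F_i$ commute with multiplication by functions of $E$, and $\|v_t\|=1$. By (iii) and duality,
\begin{equation}
\int|(v_t,y)|^2\,dt\le2\pi\|\rho\|_\infty\|y\|^2\qquad(y\in\K).
\label{eq:Bessel}
\end{equation}

We return to the solution of Theorem~\ref{thm:KB}. Its occupation numbers are $n_E(t)=G_{E,1}(t,t)$. Its energy density is given by the Galitskii--Migdal formula
\begin{equation}
e(t)=\frac12\int\rho\,E\,n_E(t)\,dE-\frac12\Im\partial_tG_1(t,s)\big|_{s=t},
\label{eq:energy}
\end{equation}
with the derivative taken from $t>s$. The next lemma is proved in Appendix~\ref{app:cons}.

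\begin{lemma}
\label{lem:cons}
With $I_E(t)=\int_0^t(\Sigma_1\overline{G_{E,0}}-\Sigma_0\overline{G_{E,1}})(t,u)\,du$ one has
\begin{equation}
\dot n_E=2\Re I_E-\delta(n_E-f),\qquad G_i(t,t)=f_i .
\label{eq:ndot}
\end{equation}
For $\delta\le1$ there is $C=C(\rho,\varepsilon)$ with the following properties at all times. The kernels $G_i^\psi$ are Lipschitz with constant $C\|\psi\|_\infty$. The derivative $\partial_tG_1(t,s)$ is $\frac12$-H\"older in $t\ge s$ with constant $C$. Finally, $e(0)=\int\rho\,E\,n\,dE$ and $|\dot e|\le C\delta$.
\end{lemma}

\section{Entropy production: an exact $H$-theorem}
\label{sec:H}

For any pair of objects $X_0,X_1$ and any $\lambda\in(0,1)$ we write
\[
X_\lambda=\lambda X_1+(1-\lambda)X_0,\qquad X'=X_1-X_0 .
\]
On $\K$ we use the inner products $(y,\tilde y)_\lambda=(F_\lambda y,\tilde y)$. The occupation entropy is
\[
\mathcal S(t)=\int\rho\,\mathfrak s(n_E(t))\,dE\in[0,\log2],\qquad\mathfrak s(n)=-n\log n-(1-n)\log(1-n).
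\]

\begin{theorem}[$H$-theorem]
\label{thm:H}
Let $\delta>0$ and $T<\infty$, and let the profile take values in a compact subinterval of $(0,1)$. Build $\K$ from the times in $[0,T]$. There are vectors $\eta_{\lambda,s}\in\K$, square integrable over $(0,1)\times(0,T)$, with the following properties.
\begin{enumerate}
\item[(a)] For almost every $(\lambda,s)$, all $t\in[s,T]$ and all $\psi$,
\begin{equation}
(\psi v_t,\eta_{\lambda,s})_\lambda=(\psi v_t,F'v_s).
\label{eq:causal}
\end{equation}
\item[(b)] Define
\[
\Q(t,s)=\Re\int_0^1\Bigl[(\eta_{\lambda,t},\eta_{\lambda,s})_\lambda\,\overline{S_\lambda(t,s)}-\bigl(2(v_t,\eta_{\lambda,s})_\lambda-G'(t,s)\bigr)\overline{S'(t,s)}\Bigr]d\lambda .
\]
Then, with all time integrals over $[0,T]$,
\begin{equation}
\mathcal S(T)-\mathcal S(0)=\varepsilon^2\!\iint e^{-\delta|t-s|}\Q(t,s)\,dt\,ds+\delta\!\iint\bigl(f_\lambda\|\eta_{\lambda,s}\|_\lambda^2-f'^2\bigr)d\lambda\,ds .
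\label{eq:H}
\end{equation}
\item[(c)] $\Q[w]:=\iint w(t)w(s)\Q(t,s)\,dt\,ds\ge0$ for every bounded real $w$. Both terms on the right of \eqref{eq:H} are nonnegative.
\end{enumerate}
\end{theorem}

The vectors $\eta$ depend on $T$, and we do not assert that $\mathcal S$ is monotone. What matters is that each term in \eqref{eq:H} is at most $\log2$, however large $T$ is. The first term generalizes Boltzmann's entropy production, and the second is a Fisher information.

\subsection{The entropy identity}
We use the following form of the Gohberg--Krein factorization \cite[Ch.~IV]{GK}. Call a Hilbert--Schmidt operator on $L^2[0,T]$ \emph{anticausal} if its kernel vanishes for $t>s$. A positive invertible operator that differs from $1$ by a Hilbert--Schmidt operator equals $(1+z)^*(1+z)$ for a unique anticausal $z$, and $(1+z)^{-1}-1$ is again anticausal.

The factor $z$ depends smoothly on the operator in Hilbert--Schmidt norm. Indeed, the derivative of $(1+z)^*(1+z)$ in the direction $y(1+z)$ is $(1+z)^*(y+y^*)(1+z)$, so the inverse function theorem applies. Anticausal operators are quasinilpotent, so $\det_2(1+z)=1$. The product rule for $\det_2$ \cite[Ch.~9]{Simon} then gives $\det_2[(1+z)^*(1+z)]=e^{-\Tr z^*z}$. Consequently, when $z+z^*$ is trace class,
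\begin{equation}
\det[(1+z)^*(1+z)]=e^{\Tr(z+z^*)} .
\label{eq:szego}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:H}(a),(b)]
Fix $E$ and $\lambda$. Until the last step we drop the index $E$, so that $G_i$ and $A$ mean $G_{E,i}$ and $A_E$. Put $\hS_i=\Sigma_i+\delta f_i$. Continuous positive semidefinite kernels are trace class, so $\hS_\lambda-\delta f_\lambda$ and $\hG-\delta$ are trace class. On $\mathbb C\oplus L^2[0,T]$ define
\[
\mathsf C_i=n_i\oplus\hS_i,\qquad\Lambda=1\oplus\hG,\qquad\mathsf M(c,g)=c\,\mathsf r+Rg .
\]
Then $G_i=\mathsf M\mathsf C_i\mathsf M^*$, and $\mathsf M$ is a bijection onto $H^1$ with inverse $\phi\mapsto(\phi(0),D\phi)$. Since $\mathsf C_i\ge c\Lambda$ for some $c>0$ independent of $E$, we also have $F_i\ge c$.

\paragraph{Time reversal.}
A function $\phi\in H^1$ is equally well determined by its final data $(\phi(T),(\hG-D)\phi)$. Let $\mathsf U$ map the final data to $(\phi(0),D\phi)$. By \eqref{eq:parts}, $\mathsf V=\Lambda^{-1/2}\mathsf U\Lambda^{1/2}$ is unitary. Put
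\[
\mathsf Ng=\mathsf U(0,g)=\bigl(\mathsf r^*g,(\hG R^*-1)g\bigr),\qquad\mathsf B=\mathsf N^*\mathsf C_\lambda^{-1}\mathsf N ,
\]
so that $\mathsf M\mathsf N=R^*$.

The operator $\mathsf P=f_\lambda\Lambda^{1/2}\mathsf C_\lambda^{-1}\Lambda^{1/2}$ is $1$ plus trace class, and $\mathsf V^*\mathsf P\mathsf V$ has the same determinant. The $L^2$ blocks of these two operators are $f_\lambda\hG^{1/2}\hS_\lambda^{-1}\hG^{1/2}$ and $f_\lambda\hG^{1/2}\mathsf B\hG^{1/2}$. The scalar blocks of their inverses are $G_\lambda(0,0)/f_\lambda$ and $G_\lambda(T,T)/f_\lambda$. Hence $\mathsf B$ is positive and invertible, $\delta f_\lambda\mathsf B-1$ is trace class, and Cramer's rule gives
\[
\det(\mathsf B\hS_\lambda)=G_\lambda(T,T)/G_\lambda(0,0).
\]
Factorizing both $\delta f_\lambda\mathsf B$ and $\delta f_\lambda\hS_\lambda^{-1}$, we obtain an anticausal $z$ with
\begin{equation}
(1+z)^*\mathsf B(1+z)=\hS_\lambda^{-1},\qquad\Tr(z+z^*)=-\log\frac{G_\lambda(T,T)}{G_\lambda(0,0)} .
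\label{eq:z}
\end{equation}
The first relation shows that $z+z^*$ is trace class, and the second then follows from \eqref{eq:szego}.

Put $m=2\lambda-1$. At $m=0$ unitarity gives $\mathsf B=\hS_\lambda^{-1}$, so $z=0$. Since $z$ is smooth in $(E,n,\lambda)$ on a compact set, $z/m$ is uniformly bounded in Hilbert--Schmidt norm.

\paragraph{A trace identity.}
Let $\mathsf y=\Lambda\mathsf M^*+\mathsf Nz$, that is, $\mathsf yg=(0,g)+\mathsf N(1+z)g$. By \eqref{eq:z},
\[
\mathsf y^*\mathsf C_\lambda^{-1}\mathsf y=\hS_\lambda^{-1}\mathsf k+\mathsf k^*\hS_\lambda^{-1},\qquad\mathsf k=\hG R^*(1+z)-z .
\]
The difference $\hS_\lambda^{-1}\mathsf k\hS_\lambda-\mathsf k=\hS_\lambda^{-1}[\mathsf k,\Sigma_\lambda]$ is trace class with trace zero. Using $R+R^*=A$ we get
\begin{equation}
\Tr(\mathsf y^*\mathsf C_\lambda^{-1}\mathsf y\,\hS_\lambda)=\Tr(A\hG)+2\Re\Tr(R^*z\,\hG)+\log\frac{G_\lambda(T,T)}{G_\lambda(0,0)} .
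\label{eq:trace}
\end{equation}
Define
\[
\mathsf x=\mathsf C'\mathsf M^*-\mathsf Nz/m,\qquad\Theta=-R^*z/m,\qquad\text{so that}\quad\mathsf M\mathsf x=G'+\Theta .
\]
As a product of two anticausal operators, $\Theta$ is anticausal and has trace zero. We have $\mathsf y=2\mathsf C_\lambda\mathsf M^*-m\mathsf x$, so the left side of \eqref{eq:trace} equals
\[
4\Tr(G_\lambda\hS_\lambda)-4m\Re\Tr\bigl((G'+\Theta)\hS_\lambda\bigr)+m^2\Tr(\mathsf x^*\mathsf C_\lambda^{-1}\mathsf x\,\hS_\lambda).
\]
On the right side insert $A=2G_\lambda-mG'$ and $\hG=2\hS_\lambda-m\hS'$. By \eqref{eq:ndot},
\[
\Tr(G_\lambda\hS'-G'\hS_\lambda)=\Tr(G_0\hS_1-G_1\hS_0)=n_E(T)-n_E(0).
\]
With $\gamma(t)=2n_E(t)-1$ we have $2G_\lambda(t,t)=1+m\gamma(t)$, and \eqref{eq:trace} becomes
\begin{equation}
\Tr(\mathsf x^*\mathsf C_\lambda^{-1}\mathsf x\,\hS_\lambda)-\Re\Tr\bigl((G'+2\Theta)\hS'\bigr)=\left[\frac{\log(1+m\gamma(t))-m\gamma(t)}{m^2}\right]_{t=0}^{t=T}.
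\label{eq:single}
\end{equation}
The integral of the bracketed function over $\lambda\in(0,1)$ is
\[
-\sum_{j\ge1}\frac{\gamma^{2j}}{2j(2j-1)}=\mathfrak s(n_E)-\log2 .
\]

\paragraph{The vectors $\eta$.}
The space $\K$ is the direct integral over $\rho\,dE$ of the closed spans of the $x_E(t)$. Because $G_\lambda=\mathsf M\mathsf C_\lambda\mathsf M^*$ with $\mathsf M$ injective, each $\mathsf u\in\mathbb C\oplus L^2$ determines a unique vector $y$ in the fibre with $(x_E(t),y)_\lambda=(\mathsf M\mathsf u)(t)$. Its squared norm is $\|y\|_\lambda^2=\mathsf u^*\mathsf C_\lambda^{-1}\mathsf u$.

Let $\eta_{\lambda,s}$ be the vector whose fibre at $E$ corresponds to the column $\mathsf x(\cdot,s)$. It is square integrable, since $\mathsf x$ is uniformly Hilbert--Schmidt. Anticausality of $\Theta$ and continuity in $t$ give \eqref{eq:causal}. Integrating \eqref{eq:single} against $\rho\,dE\,d\lambda$ and separating $\hS_i=\Sigma_i+\delta f_i$ gives \eqref{eq:H}.
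\end{proof}

\subsection{Positivity from the symmetry of the vertex}
Let $\bar\K$ be the conjugate Hilbert space. On $\K\otimes\K\otimes\bar\K\otimes\bar\K$ define
\[
\ba=F_1\otimes F_1\otimes\bar F_0\otimes\bar F_0=:F_1\otimes\mathsf s_0,\qquad
\bb=F_0\otimes F_0\otimes\bar F_1\otimes\bar F_1=:F_0\otimes\mathsf s_1 .
\]
These commuting operators play the role of the loss and gain factors in the Boltzmann equation. With $\mathsf v_t=v_t\otimes\bar v_t\otimes\bar v_t$ we have $(\mathsf s_i\mathsf v_t,\mathsf v_s)=\overline{S_i(t,s)}$. For bounded real $w$ set
\begin{equation}
W=\int w(t)\,v_t\otimes\mathsf v_t\,dt,\qquad\sigma[w]=\tfrac14\bigl((\ba-\bb)\log(\ba/\bb)\,W,W\bigr).
\label{eq:W}
\end{equation}

Exchanging the first two legs, or the last two, fixes $W$, $\ba$ and $\bb$. The antiunitary exchange of the first pair with the second fixes $W$ and interchanges $\ba$ and $\bb$. These symmetries act transitively on the four legs. Also,
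\[
F'\otimes\mathsf s_\lambda-F_\lambda\otimes\mathsf s'=\ba-\bb,\qquad\int_0^1F'F_\lambda^{-1}d\lambda=h:=\log(F_1/F_0).
\]
Symmetrizing over the legs, as in Boltzmann's argument, we obtain
\begin{equation}
\int_0^1\bigl((F'^2F_\lambda^{-1}\otimes\mathsf s_\lambda-F'\otimes\mathsf s')W,W\bigr)d\lambda=\bigl((h\otimes1)(\ba-\bb)W,W\bigr)=\sigma[w].
\label{eq:sym}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:H}(c)]
Put $\zeta_{\lambda,s}=\eta_{\lambda,s}-F_\lambda^{-1}F'v_s$. By \eqref{eq:causal}, $\zeta_{\lambda,s}$ is $\lambda$-orthogonal to $v_t$ for all $t\ge s$. Let
\[
\Xi=(\ba-\bb)W,\qquad\mathbf c_\lambda=F_\lambda\otimes\mathsf s_\lambda,\qquad Z_\lambda=\int w(s)\,\zeta_{\lambda,s}\otimes\mathsf v_s\,ds .
\]
Expanding $\Q$ and using \eqref{eq:sym} gives
\begin{equation}
\Q[w]=\sigma[w]+\int_0^1\bigl[2\Re(\Xi,Z_\lambda)+(\mathbf c_\lambda Z_\lambda,Z_\lambda)\bigr]d\lambda .
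\label{eq:expand}
\end{equation}
For unconstrained $Z_\lambda$ the integral could be as small as $-4\sigma[w]$. We show that causality gains the missing factor of four.

\paragraph{A symmetric function of four subspaces.}
For closed subspaces $M_1,\dots,M_4\subset\K$ let $\mathbf M=M_1\otimes M_2\otimes\bar M_3\otimes\bar M_4$, and define
\[
\mathcal N(M_1,\dots,M_4)=\int_0^1\sup_{Z\in\mathbf M}\bigl[2\Re(\Xi,Z)-(\mathbf c_\lambda Z,Z)\bigr]d\lambda .
\]
The compressions of $F_0$ and $F_1$ to any subspace commute, since they sum to $1$. For positive numbers,
\[
\int_0^1\frac{d\lambda}{(\lambda x_1+(1-\lambda)x_0)(\lambda y_1+(1-\lambda)y_0)}=\frac{\log(x_1y_0)-\log(x_0y_1)}{x_1y_0-x_0y_1}.
\]
Therefore
\[
\mathcal N(M_1,\dots,M_4)=\Bigl(\frac{\log\ba_{\mathbf M}-\log\bb_{\mathbf M}}{\ba_{\mathbf M}-\bb_{\mathbf M}}\,\Xi_{\mathbf M},\,\Xi_{\mathbf M}\Bigr),
\]
where the subscript denotes compression or orthogonal projection to $\mathbf M$. This expression no longer singles out the first leg. Hence $\mathcal N$ is invariant under the symmetries above, and $\mathcal N(\K,\K,\K,\K)=4\sigma[w]$.

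\paragraph{Increments.}
In the inner product defined by $\mathbf c_\lambda$, the supremum in $\mathcal N$ is the squared norm of the projection of $\mathbf c_\lambda^{-1}\Xi$ on $\mathbf M$. Enlarging $M_1$ from $K$ to $\tilde K$ adds the squared norm of the projection on $(\tilde K\ominus_\lambda K)\otimes M_2\otimes\bar M_3\otimes\bar M_4$. This increment increases with $M_2$, $M_3$ and $M_4$. By symmetry the same monotonicity holds for the increment of $\mathcal N$ in any leg. Enlarging the legs one at a time, we find
\begin{equation}
\mathcal N(\tilde K,\tilde K,\tilde K,\tilde K)-\mathcal N(K,K,K,K)\ge4\bigl[\mathcal N(\tilde K,K,K,K)-\mathcal N(K,K,K,K)\bigr].
\label{eq:four}
\end{equation}

\paragraph{Telescoping in time.}
Take a partition $0=t_0<\dots<t_l=T$. Let $K_0=\K$, and for $j\ge1$ let $K_j$ be the closed span of $\{v_t:t\ge t_j\}$. Replace $Z_\lambda$ by
\[
\sum_{j=1}^l\Bigl(\int_{t_{j-1}}^{t_j}w(s)\zeta_{\lambda,s}\,ds\Bigr)\otimes\mathsf v_{t_j}.
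\]
In the $j$th term the first factor is $\lambda$-orthogonal to $K_j$, and the other three lie in $K_j$ or $\bar K_j$. Since the $K_j$ decrease, the sum belongs to the $\mathbf c_\lambda$-orthogonal direct sum
\[
\bigoplus_{j=1}^l(K_{j-1}\ominus_\lambda K_j)\otimes K_j\otimes\bar K_j\otimes\bar K_j .
\]
With this replacement the integral in \eqref{eq:expand} is at least
\[
-\sum_j\bigl[\mathcal N(K_{j-1},K_j,K_j,K_j)-\mathcal N(K_j,K_j,K_j,K_j)\bigr]\ge-\tfrac14\mathcal N(\K,\K,\K,\K)=-\sigma[w],
\]
by \eqref{eq:four}. As the mesh tends to zero the replacement converges to $Z_\lambda$ in $L^2(d\lambda)$, because $v_t$ is continuous. Hence $\Q[w]\ge0$.

In particular $\hat\Q(\omega):=\Q[\cos\omega t]+\Q[\sin\omega t]\ge0$, and
\begin{equation}
\iint e^{-\delta|t-s|}\Q(t,s)\,dt\,ds=\int\frac{2\delta}{\delta^2+\omega^2}\,\hat\Q(\omega)\,\frac{d\omega}{2\pi}\ge0 .
\label{eq:Lorentz}
\end{equation}
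Finally $(v_s,\eta_{\lambda,s})_\lambda=f'$ and $\|v_s\|_\lambda^2=f_\lambda$. By Cauchy--Schwarz the second term in \eqref{eq:H} is nonnegative too.
\end{proof}

\section{Thermalization in the weak-noise limit}
\label{sec:therm}

A \emph{thermal solution} with parameters $(\beta,\nu)\in\mathbb R^2$ is a family of kernels on $\mathbb R^2$ of the form
\begin{equation}
G_1^\psi(t,s)=\int\rho\,\psi\,dE\int e^{-i\omega(t-s)}n_F(\omega)\,a_E(d\omega),\qquad n_F(\omega)=\frac1{1+e^{\beta\omega-\nu}},
\label{eq:thermal}
\end{equation}
with $1-n_F$ in place of $n_F$ for $G_0^\psi$. The $a_E$ are probability measures such that $R_E(t,s)=\int e^{-i\omega(t-s)}a_E(d\omega)$, $t\ge s$, solves \eqref{eq:Sigma} and \eqref{eq:R} with $\delta=0$. These are the equilibrium Schwinger--Dyson equations of the isolated interacting model, together with the Kubo--Martin--Schwinger (KMS) condition. Here $\nu=\beta\mu$, with $\mu$ the chemical potential, and $\beta$ may be zero or negative.

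Let $\mathcal E(f,e,\gamma)$ be the set of thermal solutions with filling $f$ whose energy density \eqref{eq:energy} is within $\gamma$ of $e$. Fix a bounded metric for locally uniform convergence on $\mathbb R^2$ of the $G_i^\psi$, with $\psi$ ranging over a countable dense set of continuous functions. The solution viewed from time $r$ is
\[
G^{(r)}=\bigl(G_i^\psi((r+t)_+,(r+s)_+)\bigr).
\]

\begin{theorem}[Thermalization]
\label{thm:main}
Let $\rho$ be continuous with compact support, let $\varepsilon\ne0$ and let $0<f<1$. There is $C_0=C_0(\rho,\varepsilon)$ such that for every $\tau>0$
\begin{equation}
\lim_{\delta\to0}\ \sup_n\ \frac\delta\tau\int_0^{\tau/\delta}\operatorname{dist}\Bigl(G^{(r)},\,\mathcal E\bigl(f,e(0),C_0\tau\bigr)\Bigr)dr=0 ,
\label{eq:main}
\end{equation}
where the supremum is over all profiles with filling $f$, and $e(0)=\int\rho\,E\,n\,dE$.
\end{theorem}

In particular, at most times the profile $n_E(t)$ is weakly close to $\int n_F\,da_E$, a Fermi function broadened by the interacting spectral function.

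\begin{remark}
By a diagonal argument, \eqref{eq:main} remains true when $\tau=\tau(\delta)$ tends to zero slowly enough. The total change in the energy density and the relative change in the couplings $J$ then both vanish. At $\varepsilon=0$, in contrast, \eqref{eq:ndot} gives $n_E(t)=f+e^{-\delta t}(n(E)-f)$, so in the same limit the profile does not move at all.
\end{remark}

\subsection{Local limits}
It suffices to prove \eqref{eq:main} along a subsequence of an arbitrary sequence of rates $\delta_k\to0$ and profiles. Put $T_k=\tau/\delta_k$. On a finite time interval the solution depends continuously on the profile (Appendix~\ref{app:N}). We may therefore replace the $k$th profile $n$ by $(1-c_k)n+c_kf$, with $c_k>0$ so small that the kernels change by $o(1)$ on $[0,2T_k]$. Theorem~\ref{thm:H} then applies on $[0,T_k]$.

Choose $r_k$ uniformly in $[0,T_k]$. By Lemma~\ref{lem:cons} the families $G^{(r_k)}$ lie in a compact set. Passing to a subsequence and using Skorokhod's representation, we may assume that the initial energies converge and that, almost surely,
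\[
r_k/T_k\ \text{converges in }(0,1),\qquad G^{(r_k)}\to G .
\]
We call $G$ a \emph{local limit}. Its law is invariant under time translations.

Equation \eqref{eq:R} involves only the times between $s$ and $t$, so it passes to the limit. Thus $G_0^\psi+G_1^\psi=\int\rho\,\psi\,A_E\,dE$, where $A_E$ is obtained from the limiting $\Gamma$ through \eqref{eq:R} with $\delta=0$. Lemma~\ref{lem:basic} represents these $A_E$ from any starting time. We will not need the limit of \eqref{eq:G}.

By Lemma~\ref{lem:cons}, $G$ has filling $f$, and its energy density is $\lim_ke(r_k)$, which is within $C\tau$ of the limiting initial energy. Taking $C_0=2C$ and using dominated convergence, we see that \emph{it remains only to show that $G$ is almost surely a thermal solution}. From now on $\K$, $F_i$ and $v_t$ refer to $G$.

\begin{lemma}
\label{lem:analytic}
In a local limit the curve $t\mapsto v_t$ is real analytic.
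\end{lemma}

\begin{proof}
We may take
\begin{equation}
\xi_t^i=\varepsilon\,F_i^{1/2}v_t\otimes F_i^{1/2}v_t\otimes\overline{F_{1-i}^{1/2}v_t}.
\label{eq:xi}
\end{equation}
Then $\xi_t$ is the image of $\varepsilon\,v_t\otimes v_t\otimes\bar v_t$ under a fixed contraction. Since $\delta=0$, the isometries of Lemma~\ref{lem:basic} satisfy
\[
\dot{\mathcal U}_E(t)(c\oplus y)=\mathcal U_E(t)\bigl((-iEc-(y,\xi_t))\oplus c\,\xi_t\bigr).
\]
Moreover $v_t$ has the same Gram kernel as the function $E\mapsto\mathcal U_E(t)(1\oplus0)$ in $L^2(\rho)$. By induction $\mathcal U_E$ and $v$ are smooth, and the Leibniz rule bounds the norms of their $j$th derivatives by $u^{(j)}(0)$, where
\[
\dot u=u\,(E_*+|\varepsilon|u^3),\qquad u(0)=1 .
\]
Since $u$ is analytic at $0$, the claim follows.
\end{proof}

Analyticity allows us to extend the one-sided relation \eqref{eq:causal} to all times. For $L\in\mathbb N$ let $W_L$ be the tensor \eqref{eq:W} of the local limit with $w=1_{[-L,L]}$. For the $k$th solution put
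\[
q_k=\Q\bigl[1_{[r_k-L,r_k+L]}\bigr],\qquad j_k=\int_{r_k-L}^{r_k+L}\!\int_0^1\|\eta_{\lambda,s}\|_\lambda^2\,d\lambda\,ds ,
\]
with the windows intersected with $[0,T_k]$.

\begin{lemma}
\label{lem:lsc}
Suppose that $j_k$ is bounded along a subsequence. Then $F_0$ and $F_1$ are injective, and along that subsequence $\|(\ba-\bb)W_L\|^2\le4\liminf q_k$.
\end{lemma}

\begin{proof}
Shift the $k$th solution by $r_k$ and mark its objects with a superscript $k$. For $\chi\in L^2((0,1)\times(-L,L))$ the vectors $y_k=\iint\chi F^k_\lambda\eta^k_{\lambda,s}\,d\lambda\,ds$ are bounded. Along a further subsequence, $(\psi v^k_t,y_k)\to(\psi v_t,y)$ for all $\psi$ and $t$, with some $y\in\K$.

By \eqref{eq:causal}, $y-\iint\chi F'v_s\,d\lambda\,ds$ is orthogonal to $\psi v_t$ for $t>L$. By Lemma~\ref{lem:analytic} it is orthogonal to all $\psi v_t$, so it vanishes. Hence, for \emph{every} $t$ and $\psi$,
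\begin{equation}
(\psi v^k_t,\eta^k_{\lambda,s})_\lambda\longrightarrow(\psi v_t,F'v_s)\qquad\text{weakly in }L^2(d\lambda\,ds).
\label{eq:weak}
\end{equation}
The terms of $q_k$ containing $S'$ therefore converge to $-((F'\otimes\mathsf s')W_L,W_L)$.

The remaining term is $\mathcal B_k(\eta^k,\eta^k)$, for the positive semidefinite form
\[
\mathcal B_k(\theta,\eta)=\int_0^1\!\iint_{[-L,L]^2}(\theta_{\lambda,t},\eta_{\lambda,s})_\lambda\,\overline{S^k_\lambda(t,s)}\,dt\,ds\,d\lambda .
\]
Let $\theta$ be a step function whose values are finite combinations of vectors $\psi v_t$, and let $\theta^k$ be the same combinations for the $k$th solution. Then
\[
\mathcal B_k(\eta^k,\eta^k)\ge2\Re\mathcal B_k(\theta^k,\eta^k)-\mathcal B_k(\theta^k,\theta^k),
\]
and the right side converges by \eqref{eq:weak}. Now let $\theta$ approximate $1_{[c,1-c]}(\lambda)F_\lambda^{-1}F'v_s$, and then let $c\to0$. We obtain
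\begin{equation}
\liminf_k\mathcal B_k(\eta^k,\eta^k)\ge\int_0^1\bigl((F'^2F_\lambda^{-1}\otimes\mathsf s_\lambda)W_L,W_L\bigr)d\lambda .
\label{eq:lsc}
\end{equation}

The same argument, applied to the form defining $j_k$, gives
\[
\int_{-L}^L\int_0^1(F'^2F_\lambda^{-1}v_s,v_s)\,d\lambda\,ds<\infty .
\]
The $\lambda$-integral diverges on $\ker F_0$ and on $\ker F_1$. So the projections on these kernels annihilate $v_s$ for $|s|\le L$, and hence all $\psi v_s$. This proves injectivity.

Identity \eqref{eq:sym} remains valid in $[0,\infty]$, because $(h\otimes1)(\ba-\bb)$ is bounded below. So \eqref{eq:lsc} gives $\liminf q_k\ge\sigma[1_{[-L,L]}]$. Finally, $(a-b)\log(a/b)\ge(a-b)^2$ for $a,b\in(0,1]$.
\end{proof}

\subsection{Detailed balance}
The $H$-theorem bounds the average of $q_k$ \emph{independently of the window length}. If $\delta L\le1$, then $4\omega^{-2}\sin^2\omega L\le8/(\delta^2+\omega^2)$. By \eqref{eq:H} and \eqref{eq:Lorentz},
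\[
\int_{\mathbb R}\Q\bigl[1_{[r-L,r+L]}\bigr]dr=\int\frac{4\sin^2\omega L}{\omega^2}\,\hat\Q(\omega)\,\frac{d\omega}{2\pi}\le\frac{4\log2}{\varepsilon^2\delta}.
\]
Together with the bound on the second term of \eqref{eq:H}, this gives for large $k$
\[
\mathbb E\,q_k\le\frac{4\log2}{\varepsilon^2\tau},\qquad\mathbb E\,j_k\le\frac{2L}{\min(f_0,f_1)}\Bigl(1+\frac{\log2}\tau\Bigr),
\]
where $\mathbb E$ now averages over $r_k$. By Fatou's lemma, $Y_L=\liminf_k(q_k+j_k/L)$ has expectation bounded uniformly in $L$. Lemma~\ref{lem:lsc} shows that almost surely $F_0$ and $F_1$ are injective and
\begin{equation}
\liminf_{L\to\infty}\|(\ba-\bb)W_L\|^2\le Y,\qquad\text{where}\quad Y=4\liminf_LY_L,\quad\mathbb E\,Y<\infty .
\label{eq:Y}
\end{equation}
In particular $h=\log(F_1/F_0)$ is a self-adjoint operator on $\K$.

For $y\in\K$ let $\phi_y(t)=(v_t,y)$. By \eqref{eq:Bessel}, $\|\phi_y\|_p\le C\|y\|$ for $2\le p\le\infty$. Each $\phi_y$ is also Lipschitz, so it vanishes at infinity.

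\begin{lemma}
\label{lem:balance}
Almost surely, $\|\phi_{e^{i\theta h}y}\|_4=\|\phi_y\|_4$ for all $\theta\in\mathbb R$ and $y\in\K$.
\end{lemma}

\begin{proof}
For $\psi_1,\dots,\psi_4$ in a countable dense set define
\[
\Delta(t_1,\dots,t_4)=\lim_{L\to\infty}\bigl((\ba-\bb)W_L,\ \psi_1v_{t_1}\otimes\psi_2v_{t_2}\otimes\overline{\psi_3v_{t_3}}\otimes\overline{\psi_4v_{t_4}}\bigr).
\]
This is an absolutely convergent time integral of products of four kernels $G_i^\psi$, and it is continuous in the $t_j$. Applying \eqref{eq:Bessel} in each leg and then Fatou's lemma, we get $\int_{\mathbb R^4}|\Delta|^2\le CY$. So $\mathbb E|\Delta|^2$ is integrable on $\mathbb R^4$. It is also invariant under a simultaneous shift of the four times. Hence $\Delta=0$ almost surely.

By \eqref{eq:Y}, $(\ba-\bb)W_L$ is bounded along a subsequence, and along it this vector now tends weakly to zero. The inequality $\sqrt{ab}\,|(a/b)^{i\theta}-1|\le|\theta||a-b|$ shows that $\sqrt{\ba\bb}\,((\ba/\bb)^{i\theta}-1)$ is a bounded operator times $\ba-\bb$. So its value on $W_L$ tends weakly to zero as well. Testing against $\tilde y\otimes\tilde y\otimes\bar{\tilde y}\otimes\bar{\tilde y}$ proves the claim for $y=\sqrt{F_0F_1}\,\tilde y$. Such vectors are dense.
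\end{proof}

\subsection{From detailed balance to the Fermi function}
The rest of the argument is deterministic. We show that the group $e^{i\theta h}$ can only act by time translations and phases.

\begin{lemma}
\label{lem:dense}
If $F_0$ and $F_1$ are injective, then $\mathcal R=\{\phi_y:y\in\K\}$ is dense in $L^4(\mathbb R)$.
\end{lemma}

\begin{proof}
We first show that the closure of $\mathcal R$ contains every product $\phi_{y_1}\phi_{y_2}\overline{\phi_{y_3}}$. By \eqref{eq:xi}, injectivity and $\varepsilon\ne0$, it is enough to treat the products of the form $\varphi(t)=(\xi_t,y)$ with $y\in\mathcal H$.

Let $g\in L^{4/3}$ annihilate $\mathcal R$. Choose continuous $g_l\to g$ in $L^{4/3}$, with $g_l$ supported in $[-l,l]$. Then $g_l^*Ag_l=\|\int\bar g_lv_t\,dt\|^2\to0$. Consider the entire functions
\[
\Phi_l(E)=g_l^*R_E(1_{[-l,l]}\varphi).
\]
For real $E$, the representation \eqref{eq:x} started at time $-l$ gives $\Phi_l(E)=(\int\bar g_lx_E\,dt,y)$. Hence $\int\rho\,|\Phi_l|^2dE\le\|y\|^2g_l^*Ag_l\to0$. So $\Phi_l\to0$ in $L^2$ of some interval $[E_1,E_2]$.

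By \eqref{eq:Bessel} the rows and columns of $\Gamma$ are uniformly integrable. Thus the kernel $\Gamma^R=1_{t>s}\Gamma$ is bounded on every $L^p$. For $\Im E<0$, equation \eqref{eq:R}, the bound $\|R_E\|\le1/|\Im E|$ and the embedding $H^1\subset L^4$ give
\[
|\Phi_l(E)|\le C(1+|E|)/|\Im E|
\]
uniformly in $l$. The functions $(E-E_1)(E-E_2)\Phi_l(E)$ are therefore bounded on the lower half-circle over $[E_1,E_2]$, and they tend to zero in $L^2$ on its diameter. The logarithms of their moduli are subharmonic, so they tend to zero inside. By Vitali's theorem $\Phi_l\to0$ in the whole lower half-plane.

For large $\kappa$ this says that $g^*(\partial_t+\kappa+\Gamma^R)^{-1}\varphi=0$. On $L^4(\mathbb R)$, $\kappa$ times this resolvent tends strongly to $1$, by the Neumann series. So $g^*\varphi=0$, and the Hahn--Banach theorem proves the first claim.

The closure of $\mathcal R$ is thus invariant under multiplication by the self-adjoint algebra generated by the functions $\phi_{y_2}\overline{\phi_{y_3}}$. This algebra vanishes nowhere, and it separates points by Lemma~\ref{lem:basic}(iv). By the Stone--Weierstrass theorem it is dense in $C_0(\mathbb R)$. Since $\phi_{v_t}(t)=1$ for every $t$, the closure of $\mathcal R$ contains all continuous functions of compact support.
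\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:balance} and \ref{lem:dense}, the map $\phi_y\mapsto\phi_{e^{-i\theta h}y}$ is well defined and extends to a surjective linear isometry of $L^4(\mathbb R)$. The Banach--Lamperti theorem \cite{Lamperti} states that every surjective linear isometry of $L^p(\mathbb R)$, with $1\le p<\infty$ and $p\ne2$, has the form $\phi\mapsto c\cdot(\phi\circ\chi)$. Here $c$ is a measurable function and $\chi$ is a nonsingular measurable bijection, up to null sets. Applying this to a countable dense set of $y$, we find
\begin{equation}
e^{i\theta h}v_t=c_\theta(t)\,v_{\chi_\theta(t)}
\label{eq:flow}
\end{equation}
for almost every $t$. Taking norms gives $|c_\theta|=1$, so $\chi_\theta$ preserves Lebesgue measure.

The vectors $v_t$ are pairwise non-proportional by Lemma~\ref{lem:basic}(iv), and they tend weakly to zero as $|t|\to\infty$. So $(c,t)\mapsto cv_t$, with $|c|=1$, is a homeomorphism onto a closed subset of $\K$. It follows that \eqref{eq:flow} holds for all $t$, with $c$ and $\chi$ jointly continuous in $(\theta,t)$. Then $\chi_\theta$ is a continuous group of measure-preserving homeomorphisms of $\mathbb R$. Hence $\chi_\theta(t)=t+\beta\theta$ for some $\beta\in\mathbb R$.

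The function $c_\theta(t)=(e^{i\theta h}v_t,v_{t+\beta\theta})$ is smooth in $t$, and
\[
A(t,s)=c_\theta(t)\overline{c_\theta(s)}\,A(t+\beta\theta,s+\beta\theta).
\]
By \eqref{eq:R}, $\partial_tA(t,s)|_{s=t}=-i\int\rho\,E\,dE$ does not depend on $t$. Differentiating at $s=t$ therefore shows that $c_\theta$ is constant. By the group law there is $\nu\in\mathbb R$ with
\begin{equation}
e^{i\theta h}v_t=e^{i\nu\theta}v_{t+\beta\theta}.
\end{equation}

Suppose that $\beta\ne0$, and put $\Omega=(\nu-h)/\beta$. Then
\[
v_t=e^{-it\Omega}v_0,\qquad F_1=(1+e^{\beta\Omega-\nu})^{-1},
\]
and $\Omega$ commutes with functions of $E$. So all the $G_i^\psi$ depend only on $t-s$, and hence so do $\Gamma$ and $A_E$. Write $A_E$ as the Fourier transform of a probability measure $a_E$. The joint spectral measure of $(E,\Omega)$ in $v_0$ is $\rho(E)\,dE\,a_E(d\omega)$, which gives \eqref{eq:thermal}.

If $\beta=0$, then $h=\nu$, so $F_i=f_i$ and $\Gamma=\varepsilon^2f_0f_1|A|^2A$. Equation \eqref{eq:R} is now a closed Volterra system in the variable $t-s$. By Gronwall's inequality it has only one bounded solution, which must therefore be translation invariant. Again \eqref{eq:thermal} holds.
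\end{proof}

\subsection{The temperature at weak coupling}
We can now recover the matching conditions of \cite{GH} from the dynamics.

\begin{corollary}
\label{cor:match}
Let $e$ lie strictly between the least and the greatest value of $\int\rho\,E\,n\,dE$ over profiles of filling $f\in(0,1)$. As $\varepsilon\to0$ and $\gamma\to0$, the parameters $(\beta,\nu)$ of all thermal solutions in $\mathcal E(f,e,\gamma)$ converge to the unique solution of \eqref{eq:match}.
\end{corollary}

\begin{proof}
By \eqref{eq:R}, $a_E$ has mean $E$ and variance $\Gamma(t,t)=\varepsilon^2f(1-f)$. Along a subsequence the functions $n_F$ converge, locally uniformly away from at most one point, to a Fermi function, a step function, or one of the constants $0$ and $1$. The limit satisfies \eqref{eq:match}. The two constants are excluded by $0<f<1$, and a step function would give an extremal energy. The solution is unique because $\int\rho\log(1+e^{\nu-\beta E})\,dE$ is strictly convex in $(\beta,\nu)$.
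\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We asked whether an interacting deformation of random free fermions generates the Fermi function dynamically. In the limit $N\to\infty$ followed by $\delta\to0$ it does, at most times up to $\tau/\delta$, for every nonzero coupling and every initial profile with filling in $(0,1)$. Each ingredient of the model has its own role. The symmetry of the random vertex makes the entropy production positive. The continuous level density makes correlations square integrable in time. The noise converts the bound $\log2$ on the total entropy into bounds on individual time windows. The inverse temperature then appears as the speed at which $e^{i\theta h}$ translates time.

Three questions remain open. The first is whether the noise can be removed. The proof uses the hopping noise to construct and bound $\eta$, and the drift of the couplings to bound $q_k$ uniformly in the window length. The second is the relaxation time, for which our compactness argument gives no rate. The third is selection: if several thermal solutions share the same filling and energy, Theorem~\ref{thm:main} does not say which one is approached.

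\appendix
\section{The large-$N$ limit}
\label{app:N}

We prove Theorem~\ref{thm:KB}.

\paragraph{Existence and uniqueness.}
Consider pairs $(G_0,G_1)$ of continuous positive semidefinite kernels on $[0,T]^2$ with $G_0(t,t)+G_1(t,t)=1$. They are bounded by $1$, and by Lemma~\ref{lem:basic}(i) equations \eqref{eq:Sigma}--\eqref{eq:G} map this closed set to itself. By Gronwall's inequality, the sup distance between two images on $[0,t]^2$ is at most $C_T$ times the integral over $u\le t$ of the sup distance between the arguments on $[0,u]^2$. Picard iteration gives a unique solution, which is Lipschitz in the profile for the sup norm. Differentiating \eqref{eq:G} gives, for $t>s$,
\begin{equation}
\Bigl(\partial_t+iE+\frac\delta2\Bigr)G_{E,i}(t,s)=-\int_0^t\Gamma(t,u)G_{E,i}(u,s)\,du+\int_0^s\Sigma_i(t,u)A_E(u,s)\,du .
\label{eq:KBdiff}
\end{equation}

\paragraph{Words.}
A \emph{word} with $k$ pairs is an operator
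\[
\mathsf w=N^{-k}\sum_{a_1,\dots,a_k}\prod_j\psi_j(E_{a_j})\;O_1(t_1)\cdots O_{2k}(t_{2k}).
\]
Here the $O_l$ are $d_{a_1},d^\dagger_{a_1},\dots,d_{a_k},d^\dagger_{a_k}$ in some fixed order, and the $\psi_j$ are continuous with $|\psi_j|\le1$. The times first increase and then decrease, with ties allowed. Clearly $\|\mathsf w\|\le1$.

The \emph{Wick value} $\mathsf g(\mathsf w)$ is a product over the pairs. A pair $d(t),d^\dagger(s)$ with weight $\psi$ contributes $G_0^\psi(t,s)$ if $d$ stands on the left, and $G_1^\psi(t,s)$ otherwise. The product is multiplied by the sign of the permutation that makes the pairs adjacent without reversing any of them. We claim that $\mathbb E\langle\mathsf w\rangle\to\mathsf g(\mathsf w)$.

\paragraph{The hierarchy.}
The operators at the largest time $t$ are adjacent. Move them together, and differentiate $\mathbb E\langle\mathsf w\rangle$ in $t$ by It\^o's formula. The martingale term has mean zero, because all other operators are at earlier times. Three kinds of terms remain.

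First, each $d_a(t)$ is multiplied by $-(iE_a+\delta/2)$, and each $d_a^\dagger(t)$ by the complex conjugate.

Second, there are It\^o cross terms. If both operators of the $j$th pair are at time $t$, their cross term replaces $\psi_j$ by the constant $\delta N^{-1}\sum_a\psi_j(E_a)$. Every other cross term is $O(1/N)$. It either exchanges two indices at the cost of a factor $1/N$, or forces two of the indices $a_j$ to coincide.

Third, the interaction replaces $d_a(t)$ by $-i\varepsilon\sum_{b\ne a}\sum_{p<q}J_{ab,pq}(t)X(t)$, where $X=d_b^\dagger d_qd_p$ and $J$ is extended antisymmetrically. We integrate by parts in the Gaussian process $J$. In the product of propagators making up the word, each time $u<t$ is passed once to the left of $t$ and once to the right. By Duhamel's formula the derivative inserts $\pm i\varepsilon X^\dagger(u)d_a(u)$ at these two places. Up to $O(1/N)$ the result is
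\[
\varepsilon^2\int_0^te^{-\delta(t-u)}\,\mathbb E\bigl\langle\mathsf w^{\rm left}_u-\mathsf w_u^{\rm right}\bigr\rangle\,du ,
\]
where both terms are words with $k+3$ pairs. The operators $d_a^\dagger(t)$ give the adjoint terms.

The Wick values obey the same recursion with no error. The three new pairs, with the prefactor, contribute $\Sigma_1(t,u)$ on the left and $\Sigma_0(t,u)$ on the right. The inserted block is even, so the other pairs factor out with unchanged sign. For the pair $d^\dagger(s)d(t)$ the result is
\[
\int_0^s\Sigma_1(t,u)G_0^\psi(u,s)\,du-\int_s^t\Sigma_1(t,u)G_1^\psi(u,s)\,du-\int_0^t\Sigma_0(t,u)G_1^\psi(u,s)\,du ,
\]
which agrees with the right side of \eqref{eq:KBdiff}. The other ordering interchanges the indices $0$ and $1$. A pair with both operators at time $t$ obeys \eqref{eq:ndot}.

\paragraph{Uniqueness for the hierarchy.}
Let $\Delta_k(t)\le2$ be the supremum of $\limsup_N|\mathbb E\langle\mathsf w\rangle-\mathsf g(\mathsf w)|$ over words with at most $k$ pairs and all times at most $t$. By \eqref{eq:profile} and the anticommutation relations, $\Delta_k(0)=0$. Lower the largest time from $t$ to $t_0$, collecting the other operators as their times are reached. For $t\le T$ this gives
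\[
\Delta_k(t)\le\Delta_k(t_0)+C_T\,k\int_{t_0}^t\Delta_{k+3}(u)\,du .
\]
If all the $\Delta_k(t_0)$ vanish, then $j$ iterations give
\[
\Delta_k(t)\le2\,\frac{k(k+3)\cdots(k+3j-3)}{j!}\,\bigl(C_T(t-t_0)\bigr)^j .
\]
This tends to zero when $3C_T(t-t_0)<1$. Finitely many such steps cover $[0,T]$, which proves the claim.

If $\mathsf w$ has one pair, then $\mathsf w^\dagger\mathsf w$ or $\mathsf w\mathsf w^\dagger$ is a word, with Wick value $|\mathsf g(\mathsf w)|^2$. By Cauchy--Schwarz, $\mathbb E|\langle\mathsf w\rangle-\mathsf g(\mathsf w)|^2\to0$. \qed

Since $\sum_ad_a^\dagger[d_a,H]=2H-H_0$, the same integration by parts identifies \eqref{eq:energy} with $\lim_N\mathbb E\langle U^\dagger HU\rangle/N$.

\section{Conservation laws}
\label{app:cons}

We prove Lemma~\ref{lem:cons}, using only equations \eqref{eq:Sigma}--\eqref{eq:G}.

\paragraph{Particle number.}
The equation for $\dot n_E$ follows by differentiating \eqref{eq:G} on the diagonal. With $\Pi=G_1^2\overline{G_0}^{\,2}$,
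\[
\int\rho\,I_E\,dE=i\,\iota(t),\qquad\iota(t)=2\varepsilon^2\int_0^te^{-\delta(t-u)}\Im\Pi(t,u)\,du .
\]
This is purely imaginary, so $G_1(t,t)=f$. By \eqref{eq:Bessel}, $|\iota|\le C$.

\paragraph{Regularity.}
Put $p_E(t)=\mathcal U_E(t)(0\oplus\xi_t)=\xi_t-\int_0^t\Gamma(t,u)x_E(u)\,du$. The right side of \eqref{eq:KBdiff} equals $(P_ip_E(t),x_E(s))$. By Lemma~\ref{lem:basic}(ii), $\|p_E(t)\|\le|\varepsilon|$, which gives the Lipschitz bound. Then $\Gamma$ is Lipschitz, so $\|\xi_t-\xi_s\|^2\le C|t-s|$. Also
\[
\|p_E(t)-p_E(s)\|\le\|\xi_t-\xi_s\|+\varepsilon^2|t-s| .
\]
Since $p_E$ is bounded, this gives the H\"older bound.

\paragraph{Energy.}
Let $e_2=\int\rho\,E\,n_E\,dE$. By \eqref{eq:KBdiff}, $e=e_2-\iota/2$. Differentiate the definition of $I_E$. The boundary term is real. The derivatives of $\overline{G_{E,i}}$ contribute
\[
\bigl(iE-\tfrac\delta2\bigr)I_E+(P_1p_E,p_E)-\Sigma_1(t,t),
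\]
as one checks using $(p_E(t),x_E(u))=-\int_u^t\Gamma(t,u')R_E(u',u)\,du'$. The last two terms are real. After averaging over $E$, the derivatives of $\Sigma_i$ contribute the imaginary part
\[
-\delta\iota+\frac32\varepsilon^2\int_0^te^{-\delta(t-u)}\Im\partial_t\Pi\,du=-\delta\iota+\frac34(\dot\iota+\delta\iota).
\]
Hence $\dot\iota=4\int\rho\,E\Re I_E\,dE-3\delta\iota$. Combining this with \eqref{eq:ndot} gives
\[
\dot e=-\delta\Bigl(e_2-f\int\rho\,E\,dE\Bigr)+\frac32\,\delta\iota ,
\]
and so $|\dot e|\le C\delta$. \qed

\begin{thebibliography}{99}
\bibitem{KB} L. P. Kadanoff and G. Baym, \emph{Quantum Statistical Mechanics}, Benjamin (1962).
\bibitem{IKV} Yu. B. Ivanov, J. Knoll and D. N. Voskresensky, Resonance transport and kinetic entropy, arXiv:nucl-th/9905028.
\bibitem{Kita} T. Kita, Entropy in nonequilibrium statistical mechanics, arXiv:cond-mat/0611270.
\bibitem{NO} A. Nishiyama and A. Ohnishi, Entropy current for the relativistic Kadanoff--Baym equation and H-theorem in $O(N)$ theory with NLO self-energy of $1/N$ expansion, arXiv:1006.1124.
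\bibitem{Magan} J. M. Mag\'an, Phys. Rev. Lett. \textbf{116}, 030401 (2016).
\bibitem{GH} X.-K. Guo and Z. Huang, On thermalization in random free fermions, arXiv:2610.01414.
\bibitem{SYK} S. Sachdev and J. Ye, Phys. Rev. Lett. \textbf{70}, 3339 (1993); A. Kitaev, A simple model of quantum holography, KITP talks (2015).
\bibitem{EKSS} A. Eberlein, V. Kasper, S. Sachdev and J. Steinberg, Phys. Rev. B \textbf{96}, 205123 (2017).
\bibitem{BJS} R. Bhattacharya, D. P. Jatkar and N. Sorokhaibam, JHEP \textbf{07} (2019) 066.
\bibitem{LL} J. Loy and J. C. Louw, Lyapunov-controlled thermalization: an exact real-time example, arXiv:2609.20597.
\bibitem{ST} N. Shiraishi and H. Tasaki, J. Stat. Phys. \textbf{191}, 82 (2024).
\bibitem{Shiraishi} N. Shiraishi, Provable subsystem thermalization from macroscopically nonuniform initial states, arXiv:2612.33816.
\bibitem{HH} A. W. Harrow and Y. Huang, Thermalization without eigenstate thermalization, arXiv:2209.09826.
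\bibitem{PC} S. Pilatowsky-Cameo and S. Choi, Quantum thermalization must occur in translation-invariant systems at high temperature, Nat. Commun. \textbf{17}, 75 (2025).
\bibitem{MNST} P. S. Madsen, P. T. Nam, H. Spohn and M.-B. Tran, On the asymptotic behavior at the kinetic time of a weakly interacting Fermi gas, arXiv:2605.13499.
\bibitem{CZZ} Y. Cai, Y. Zhan and A. Zlokapa, Fast mixing of the SYK model at high temperatures, arXiv:2610.05953.
\bibitem{OVY} S. Olla, S. R. S. Varadhan and H.-T. Yau, Commun. Math. Phys. \textbf{155}, 523 (1993).
\bibitem{LLR} F. Lange, Z. Lenar\v{c}i\v{c} and A. Rosch, Phys. Rev. B \textbf{97}, 165138 (2018).
\bibitem{Spohn} H. Spohn, On the Vlasov hierarchy, Math. Methods Appl. Sci. \textbf{3}, 445 (1981).
\bibitem{Follmer} H. F\"ollmer, An entropy approach to the time reversal of diffusion processes, in \emph{Stochastic Differential Systems}, Springer (1985).
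\bibitem{Petz} D. Petz, Monotone metrics on matrix spaces, Linear Algebra Appl. \textbf{244}, 81 (1996).
\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, AMS (1970).
\bibitem{Simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., AMS (2005).
\bibitem{Lamperti} J. Lamperti, On the isometries of certain function-spaces, Pacific J. Math. \textbf{8}, 459 (1958).
\end{thebibliography}

\end{document}
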